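# A Trichotomy for Policy Synthesis for MDPs with a Next-Free LTL Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baumgartner, Thiébaux and Trevizan synthesize stochastic policies with a prescribed finite memory for Markov decision processes (MDPs). Their method guesses which actions are used and then solves a nonlinear program. They ask which specifications lead to linear programs instead. We answer this question for a single constraint $\mathbf P_{\ge z}\psi$, where $\psi$ is any fixed LTL formula without the next operator, or any fixed stutter-invariant ω-regular property. There are three cases, and it is decidable which one applies. In the first, one linear program solves the problem. In the second, the problem is NP-complete, and uniform distributions on suitably guessed actions are optimal. In the third, the problem is complete for the existential theory of the reals, and irrational action probabilities can be necessary. The third case already contains $\mathbf Fa\wedge\mathbf Fb$ and $\mathbf G(a\to\mathbf Fb)$. If MDPs may have silent states, the complexity trichotomy holds for every ω-regular property.

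## 1 Introduction

A controller often has to work with a memory that is fixed before the specification is known. Baumgartner, Thiébaux and Trevizan [5] study this situation for PCTL\*. The input is an MDP and a finite memory structure, and the task is to find action probabilities under which a formula holds. Their algorithm has two expensive ingredients. It guesses the actions that receive positive probability, and it solves a nonlinear program for the probabilities themselves.

Neither ingredient is needed for a reachability constraint. The paper therefore ends by asking which fragments, such as probabilistic LTL, lead to linear programs, and which lead to polynomially many of them.

We settle this formula by formula for a single constraint $\mathbf P_{\ge z}\psi$ with $\psi$ in next-free LTL. Every such $\psi$ belongs to one of three classes.

| Complexity for fixed $\psi$ | What solves it | Example |
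|---|---|---|
| in P | graph analysis and one linear program | $a\,\mathbf U\,b$ |
| NP-complete | a guess and a linear system | $\mathbf{GF}a\wedge\mathbf{FG}(a\to a\,\mathbf U(\neg a\,\mathbf U\,b))$ |
| $\exists\mathbb R$-complete | a guess and a nonlinear program | $\mathbf Fa\wedge\mathbf Fb$ |

Our main contribution is the boundary of the third class. We identify a condition on words, called *rigidity*. If it holds, only the supports of the action distributions have to be chosen. If it fails, synthesis is as hard as solving arbitrary systems of polynomial equations over the reals. Unless $\mathrm{NP}=\exists\mathbb R$, the problem then cannot be reduced to linear programming in nondeterministic polynomial time.

The difficulty is that the MDP is fully observable. Each unknown probability occurs at just one state, and just one inequality is available. The reduction must therefore make the objective itself reward agreement between independent unknowns. We show that every failure of rigidity yields one of two linear-algebraic normal forms. For each form we construct a penalty that forces two unknowns to be reciprocals and leaves their values otherwise free.

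### Related Work

PCTL synthesis is undecidable for history-dependent policies [7]. For memoryless policies there are NP-hardness results [3] and an encoding into real arithmetic [16]. These works treat the logic as a whole. Classifying a problem for each fixed language follows the example of regular simple path queries [2].

The closest hardness results are the $\exists\mathbb R$-completeness of reachability in parametric Markov chains [14] and of one-player games with imperfect recall [13]. In both models a variable can be used at many independent places. From [13] comes the observation that meeting one decision twice produces higher powers.

Another line of work asks when memory is unnecessary. Memoryless stochastic policies suffice for Muller objectives [9], and there are characterizations for pure strategies [6, 8]. These results do not address the cost of optimizing within a memory that is too small.

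We borrow several ideas. Obtaining squares from reciprocals is from [1]. Varying a policy at one state at a time is the idea behind the line theorem of [10]. Synchronizing words are a standard tool for sofic shifts [12]. Deciding a memory property by bounding its counterexamples is due to Kopczyński [15]. Nothing below depends on the tableau calculus of [5].

## 2 Preliminaries

Fix a finite alphabet $\Sigma$, for instance $2^{AP}$. An *MDP* $\mathcal M=(S,s_{\rm init},A,P,L)$ has finitely many states, a nonempty finite set $A(s)$ of actions at each state, rational transition probabilities, and a labelling $L:S\to\Sigma$. The *trace* of a path or run is its sequence of labels.

### 2.1 Policy Synthesis for a Fixed Property

As in [5], a *finite-memory policy* consists of a finite set $M$ of modes, maps $\mathrm{start}:S\to M$ and $\Delta:M\times S\to M$, and a distribution $\mathrm{act}(m,s)$ on $A(s)$ for each $\langle m,s\rangle$. It is *Markovian* if there is only one mode.

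**Definition 1 (Policy Synthesis Problem).** Fix an ω-regular $W\subseteq\Sigma^\omega$. An instance of $\mathrm{Syn}(W)$ consists of an MDP, explicit tables for $(M,\mathrm{start},\Delta)$, and a rational $z$. The question is whether some $\mathrm{act}$ gives $\Pr(W)\ge z$.

The choices of $\mathrm{act}$ are the Markovian policies of the product MDP on $M\times S$. It therefore suffices to treat Markovian policies. A constraint $\Pr(W)\le z$ is an instance of the problem for the complement of $W$.

The language $W$ is *stutter-invariant* if membership is unaffected by repeating each letter of a word a positive finite number of times. Every LTL formula without $\mathbf X$ defines such a language.

For a nonempty word $u$, its *residual* is $W_u=\{\sigma\mid u\sigma\in W\}$, and $f_u$ is the indicator function of $W_u$. The word $u$ is *closed* if $W_u$ is $\emptyset$ or $\Sigma^\omega$, and *open* otherwise. Its *type* is the pair of its first and last letters. All paths from $s_{\rm init}$ to a given state have traces of the same type.

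### 2.2 Useful Facts About ω-Regular Properties

We use the following standard facts [4, Ch. 10], [17].

**(F1)** An ω-regular language is accepted by a deterministic parity automaton and has finitely many residuals. If it is nonempty, it contains an ultimately periodic word.

**(F2)** In a finite Markov chain, $\Pr(W)$ is computed by graph analysis and one linear system on the product with the automaton. Whether it equals 1 depends only on the graph of the chain.

**(F3)** Under any policy, the state-action pairs seen infinitely often almost surely form an end component. Maximal end components, and the existence of an end component satisfying a parity condition, are computable in polynomial time. An optimal Markovian policy for reachability is obtained from one linear program and graph analysis.

**(F4)** An ω-regular language $V$ is *recognized* by a computable morphism $\eta$ from $\Sigma^+$ onto a finite semigroup $\mathcal S$. This means that if $\eta(u_i)=\eta(v_i)$ for all $i$, then $u_1u_2\cdots\in V$ iff $v_1v_2\cdots\in V$. Call $s$ a *factor* of $t$ if $t\in\mathcal S^1s\mathcal S^1$. Idempotents that are factors of each other have the form $xy$ and $yx$, with $x,y\in\mathcal S$. If $st$ is a factor of $t$, then $t\in\mathcal S^1st$.

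### 2.3 Nonlinear Programs

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the existential theory of the reals. It lies between NP and PSPACE. It contains every problem whose real-valued witnesses can be verified in polynomial time on a real RAM [11].

The following problem, ETR-INV, is $\exists\mathbb R$-complete [1]: does a given system of equations of the forms $X=1$, $X+Y=Z$ and $XY=1$ have a solution with all variables in $[1/2,2]$?

## 3 The Classification

### 3.1 Introduction and Overview

From now on $W$ is ω-regular and stutter-invariant, except in Corollary 3.

**Definition 2 (Conflict, Rigidity).** A *conflict* is a pair of open words with the same type and different residuals. A *return* for the type $(a,b)$ is a word ending in $b$. The language $W$ is *rigid* if, for every type and every return $w$ for it, one of the following holds:

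- $W_{uw}=W_u$ for all open $u$ of that type;
- $uw$ is closed for all open $u$ of that type.

A conflict-free language is rigid, since $uw$ has the same type as $u$.

For conflict-free $W$ we need a further notion, which concerns recurrent behaviour. Fix a first letter $a$. A letter $b$ is *live* if some open word has type $(a,b)$. Write $W^b$ for the common residual of these words. A pair $bc$ is *live* if $b$ is live and $\{\sigma\mid c\sigma\in W^b\}$ is neither empty nor $\Sigma^\omega$. That set is then $W^c$.

Let $\widehat W$ consist of the words having a suffix $b_1b_2\cdots$ in which all consecutive pairs are live and $b_2b_3\cdots\in W^{b_1}$. It is ω-regular and prefix-independent. A word that starts with $a$ and has only open prefixes is in $W$ iff it is in $\widehat W$.

**Definition 3 (Deficiency).** An *arena* $N$ is a finite set of labelled nodes. Each node has finitely many actions, possibly none. Each action has a nonempty set of successor nodes, and the labels along every edge form a live pair.

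A *cover* of $N$ is a finite strongly connected graph $K$ with a map $\pi$ from its vertices to nodes. Each vertex $v$ carries the label of $\pi(v)$ and *uses* a nonempty set of actions of $\pi(v)$. The map $\pi$ must send the successors of $v$ onto the union of the successor sets of these actions. An *end component* is a cover with $\pi$ injective.

A cover *wins* if the uniform random walk on it almost surely has its trace in $\widehat W$. An arena is *deficient* if it has a winning cover but no winning end component. A conflict-free $W$ is *deficient* if, for some first letter, it has a deficient arena.

We can now state the main results. All proofs are in Section 6.

**Theorem 1 (Trichotomy).** *Let $W$ be ω-regular and stutter-invariant.*

1. *If $W$ is conflict-free and not deficient, then $\mathrm{Syn}(W)$ is in P. Graph analysis and one linear program yield a Markovian policy that is optimal among all history-dependent policies.*
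2. *If $W$ is rigid and case 1 does not apply, then $\mathrm{Syn}(W)$ is NP-complete. Every instance has an optimal $\mathrm{act}$ whose distributions are uniform on their supports.*
3. *If $W$ is not rigid, then $\mathrm{Syn}(W)$ is $\exists\mathbb R$-complete.*

*It is decidable which case applies. The lower bounds hold for Markovian policies and every fixed rational $z\in(0,1)$.*

The third case also differs from the others without any complexity assumption.

**Theorem 2 (Irrational Policies).** *Let $W$ be ω-regular, stutter-invariant and not rigid. For every $n$ there are an MDP with $O(n)$ states and a rational $z$ such that some Markovian policy achieves $\Pr(W)\ge z$. For every such policy, the field generated by its action probabilities contains the square roots of the first $n$ primes.*

In an MDP *with silent states*, some states have no label and are omitted from the trace. A run satisfies $W$ if its trace is infinite and lies in $W$.

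**Corollary 3 (Silent States).** *For every ω-regular $W$, stutter-invariant or not, the synthesis problem for MDPs with silent states is in P, NP-complete or $\exists\mathbb R$-complete. The case can be computed from $W$.*

The rest of this section sets up the reduction for case 3.

### 3.2 Networks

For a function $f$ on $\Sigma^\omega$ and a word $w$, let $(T_wf)(\sigma)=f(w\sigma)$. Thus $T_wf_u=f_{uw}$. A *detour* for a type is a finite rational convex combination of operators $T_w$, where each $w$ is a return for that type.

**Lemma 4 (Normal Forms).** *If $W$ is not rigid, there are a type, a detour $T$ for it, and a rational convex combination $f$ of functions $f_u$ with $u$ of that type, such that:*

- *$f$ and $g:=Tf$ are linearly independent modulo constants;*
- *$Tg=cg+k$ for some $c\in\{0,1\}$ and some rational constant $k$.*

Fix these objects. Let $I=[1/\rho,\rho]$ for a rational $\rho\in(1,2]$.

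A *network* has finitely many nodes $i$, each with a parameter $\xi_i\in I$. It has two matrices $D$ and $R$, two column vectors $\beta$ and $\gamma$, and a constant rational row vector $\mu\ge0$. The entries in row $i$ of $D,R,\beta,\gamma$ are rational affine functions of $\xi_i$ alone. The entries of $D$ and $R$ are nonnegative on $I$. The *value* of the network is $\mu F$, where

$$F=DF+RG+\beta,\qquad G=DG+cRG+\gamma. \tag{1}$$

The matrix $D$ will describe direct moves, and $R$ will describe detours. The network is *$\delta$-small* if $\mu$ is a distribution, the row sums of $D$ are at most $1/2$, and those of $R$ are at most $\delta$. For $\delta\le1/4$, system (1) then has a unique solution.

**Lemma 5 (Simulation).** *There are rationals $\delta\in(0,1/4]$ and $z_0$, depending only on $W$, with the following property. From a $\delta$-small network one can compute in polynomial time an MDP and a rational $\varepsilon>0$ such that*

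$$\Pr(W)=z_0-\varepsilon\,\mu F.$$

*Here the Markovian policies correspond to the parameter values by a rational affine bijection. The number of states is linear in the number of nodes.*

### 3.3 Forcing Reciprocals

A *reciprocal system* consists of equations $\ell_j(t_1,1/t_1,\dots,t_n,1/t_n)=0$, where the $\ell_j$ are rational affine forms.

**Lemma 6.** *For each fixed $I$, solvability of reciprocal systems in $I^n$ is $\exists\mathbb R$-hard.*

We represent each pair $(t,1/t)$ twice, by an *upper* and a *lower* pair of variables. A penalty $\Pi_c$ ties the pairs together. All variables range over $I$.

For $c=1$, the upper pair is $(x,q)$, the lower pair is $(y,p)$, and

$$\Pi_1=xp+qy+\frac1{py}+\frac1{xq}-4.$$

For $c=0$, the upper pair is $(t,s)$, the lower pair is $(t,r)$, and $\Pi_0=Q(t,r,x,x')+Q(t,s,y,y')$, where

$$Q(t,r,x,x')=r(x-x')^2+(t-x')^2+(xr-1)\left(\frac{(x+x')r}{2}-1\right).$$

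Given a reciprocal system, take one copy of these variables for each of its $n$ unknowns. Let $\ell_j^\uparrow$ and $\ell_j^\downarrow$ be $\ell_j$ evaluated at the upper and at the lower pairs. Put

$$\Phi=\sum_j\ell_j^\uparrow\,\ell_j^\downarrow+\Lambda\sum_{h=1}^n\Pi_c^{(h)}.$$

**Lemma 7 (Penalties).** *One can compute $\Lambda_0>0$ in polynomial time such that the following holds for all $\Lambda\ge\Lambda_0$. The function $\Phi$ is nonnegative. At its zeros, the lower pairs take exactly the values $(t_h,1/t_h)_h$ for the solutions $t\in I^n$ of the system.*

**Lemma 8 (Realization).** *Suppose $1-\rho^{-2}\le\delta/2$. In polynomial time one can compute some $\Lambda\ge\Lambda_0$ and a $\delta$-small network with $O(n)$ nodes whose value is a positive multiple of $\Phi$. Its parameters are the variables of $\Phi$ if $c=0$, and their reciprocals if $c=1$.*

## 4 Conclusions and Future Work

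For a single next-free constraint with a non-strict bound, we have determined when each of the two expensive steps in [5] is needed. The nonlinear program can be dropped for rigid properties, and for no others unless $\mathrm{NP}=\exists\mathbb R$. The problem is polynomial for conflict-free properties that are not deficient, and for no others unless $\mathrm P=\mathrm{NP}$.

We have not classified strict bounds, conjunctions of constraints, or nested probability operators. The next operator in MDPs without silent states also remains open. The formula $\mathbf{XXX}a$ is a natural first case: its probability is a cubic polynomial in the policy, and our networks do not apply to it.

## 5 Examples

**Case 1.** For $a\,\mathbf U\,b$ all open words have the same residual, and no cover wins. A Boolean combination of formulas $\mathbf{GF}\varphi$ with propositional $\varphi$ is prefix-independent, hence conflict-free. It is not deficient, because the image of a cover is an end component with the same set of labels.

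**Case 2.** The formula $\mathbf{GF}a\wedge\mathbf{FG}(a\to a\,\mathbf U(\neg a\,\mathbf U\,b))$ is prefix-independent too. Consider an arena with a centre labelled $\emptyset$ and two actions there. They lead to nodes labelled $\{a\}$ and $\{b\}$, which lead back to the centre. The cover that alternates the actions wins. An end component using the first action produces $\{a\}\emptyset\{a\}$ infinitely often and loses. The remaining end component never sees $a$. So the formula is deficient.

**Case 3.** For $\mathbf Fa\wedge\mathbf Fb$ and for $\mathbf G(a\to\mathbf Fb)$, take the one-letter word $u=\emptyset$ and the return $w=\{a\}\emptyset$. The words $u$ and $uw$ are open and have different residuals, so neither formula is rigid.

## 6 Proofs

A *lottery* is a finitely supported rational distribution on ultimately periodic words. An action realizes a lottery by moving at random into deterministic lassos that spell these words. A *chain* is a path whose inner states have one action with one successor.

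### 6.1 Properties That Are Not Rigid

**Proof of Lemma 4.** Take a type and a return $w$ that violate rigidity. Let $V$ be the span of the functions $f_u$ with $u$ of that type, taken modulo constants. On $V$, the operator $T_w$ is neither zero nor the identity.

The operator $T_w$ maps the finite set of these $f_u$ to itself. Hence $T_w^{n+m}=T_w^n$ on that set for some $n,m\ge1$. The detour $E=\frac1m\sum_{i=n}^{n+m-1}T_w^i$ therefore satisfies $T_wE=E$ and $E^2=E$ on these functions. It is not the identity on $V$, for otherwise $T_w$ would be.

Suppose $E\ne0$ on $V$. Choose $f_u$ outside its kernel and $f_v$ outside its image. One of $f_u$, $f_v$ and $(f_u+f_v)/2$ lies outside both subspaces. Call it $f$. It is not an eigenvector of $E$, so $f$ and $Ef$ are independent in $V$. Take $T=E$, $c=1$ and $k=0$.

Suppose $E=0$ on $V$. Each $Ef_u$ is then constant, and evaluation at $w^\omega$ shows that the constant is 0 or 1. Since $Ef_u$ is an average of indicator functions, $f_{uw^n}$ is constant as well. Thus $T_w$ is nilpotent and nonzero on $V$. So there is a word $u$ of our type with $uw$ open and $uww$ closed. Take $T=T_w$, $f=f_u$ and $c=0$. In $V$ we have $Tf=g\neq0$ and $Tg=0$, so $f$ and $g$ are independent. ∎

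**Proof of Lemma 5.** Let the type be $(a,b)$. Stutter invariance gives $T_bf=f$ and $T_bg=g$. It also lets us assume that the words $u$ occurring in $f$ have length at least two.

The pair $(f,g)$ takes finitely many values. They are not collinear, and by (F1) each is taken at an ultimately periodic word. Fix three such words whose values span a triangle, with barycentre $(f^\circ,g^\circ)$. Lotteries on these words have every rational point of the triangle as an expectation.

Make each node $i$ a state labelled $b$. Give it two actions, one for each endpoint of $I$. With all entries evaluated at that endpoint, the action does the following.

- With probability $D_{ij}$ it moves to $j$.
- With probability $R_{ij}$ it draws a return from $T$ and follows a chain that spells it and ends in $j$.
- With the remaining probability $o_i\ge1/4$ it enters a lottery with expectation $(\lambda_i,\lambda_i')$.

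Write $r_i=\sum_jR_{ij}$, and choose the lottery so that

$$o_i(\lambda_i-f^\circ)=-\varepsilon\beta_i-r_i(g^\circ-f^\circ),$$
$$o_i(\lambda_i'-g^\circ)=-\varepsilon\gamma_i-r_i(cg^\circ+k-g^\circ).$$

This point lies in the triangle if $\delta$ is a small enough constant and $\varepsilon$ is small enough. Polynomially many bits suffice for $\varepsilon$.

The initial state has label $a$ and one action. It draws a word $u$ with its weight in $f$, and a node $i$ from $\mu$. It then follows a chain to $i$ so that the trace up to $i$ is $u$. Chains and lassos can be shared between actions, so there are linearly many states.

Mixing the two actions at $i$ moves $\xi_i$ affinely through $I$. Let $\tilde F_i$ and $\tilde G_i$ be the expectations of $f$ and $g$ on the trace after $i$. Conditioning on the first move gives

$$\tilde F_i=(D\tilde F)_i+(R\tilde G)_i+o_i\lambda_i,\qquad
\tilde G_i=(D\tilde G)_i+c(R\tilde G)_i+kr_i+o_i\lambda_i',$$

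where the lottery terms are averaged over the two actions. The solution is unique, since the row sums of $D+R$ are at most $3/4$. Substitution shows that it is $\tilde F_i=f^\circ-\varepsilon F_i$ and $\tilde G_i=g^\circ-\varepsilon G_i$. Finally $\Pr(W)=\mu\tilde F$, so we take $z_0=f^\circ$. ∎

**Proof of Lemma 6.** Start from an ETR-INV instance. Write each variable as the image of an unknown under an affine bijection $I\to[1/2,2]$. Only the equations $XY=1$ need attention.

Fix a rational $\theta>0$ with $1\pm4\theta\in I$. For each of $s=\theta(X+Y)$ and $s=\theta(X-Y)$, add three unknowns and the equations

$$t_1=1+s,\qquad t_2=1-s,\qquad 1/t_1+1/t_2=2/t_3.$$

They have a unique solution. It lies in $I^3$ and has $t_3=1-s^2$. Now $XY=1$ is equivalent to $(X+Y)^2-(X-Y)^2=4$, which is affine in the two new unknowns $t_3$. ∎

**Proof of Lemma 7.** We first show two properties of $\Pi_c$, for an absolute constant $C$.

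(a) The squared distance between the upper and the lower pair is at most $C\,\Pi_c$.

(b) At the zeros of $\Pi_c$, the lower pair takes exactly the values $(t,1/t)$ with $t\in I$.

*The case $c=1$.* Let $m_1,\dots,m_4$ be the four monomials of $\Pi_1$, in order. They lie in $[1/4,4]$ and have product 1. Hence

$$\Pi_1=\sum_i(m_i-1-\ln m_i)\ge\tfrac1{32}\sum_i(m_i-1)^2.$$

Since $x-y=y(m_1m_3-1)$ and $q-p=p(m_2m_3-1)$, property (a) follows. The zeros are given by $x=y$ and $p=q=1/y$, which is (b).

*The case $c=0$.* Put $m=(3x+x')r/4-1$. The last product in $Q$ equals $m^2-r^2(x-x')^2/16$. Since $1/2\le r\le2$,

$$Q\ge\tfrac14(x-x')^2+(t-x')^2+m^2.$$

Also $|tr-1|\le|m|+2|t-x'|+2|x-x'|$. So $(r-1/t)^2$ is at most a constant times $\Pi_0$. The same holds for $(s-1/t)^2$, which gives (a). The zeros are given by $x=x'=y=y'=t$ and $r=s=1/t$, which is (b).

Now let $\Pi=\sum_h\Pi_c^{(h)}$ and $\Lambda_0=1+C\sum_j\|\ell_j\|^2$, where $\|\ell_j\|$ is the Euclidean norm of the linear part. By (a) and the Cauchy–Schwarz inequality, $\sum_j(\ell_j^\uparrow-\ell_j^\downarrow)^2\le\Lambda\Pi$. Therefore

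$$\Phi\ \ge\ \tfrac14\sum_j(\ell_j^\uparrow+\ell_j^\downarrow)^2+\tfrac34\Lambda\Pi.$$

So $\Phi\ge0$, with equality iff $\Pi=0$ and all $\ell_j^\downarrow=0$. Property (b) completes the proof. ∎

**Proof of Lemma 8.** We use the following *rescaling*. Choose positive numbers $\kappa_i$. Multiply $D_{ij}$ and $R_{ij}$ by $\kappa_i/\kappa_j$, multiply $\beta_i$ and $\gamma_i$ by $\kappa_i$, and divide $\mu_i$ by $\kappa_i$. This multiplies $F_i$ and $G_i$ by $\kappa_i$ and preserves the value. If the off-diagonal entries form an acyclic graph, it can make all of them as small as we wish. Normalizing $\mu$ afterwards multiplies the value by a positive constant. The graphs below have bounded depth, so all numbers have polynomially many bits.

There is one node for each variable of $\Phi$, named after that variable. Entries not mentioned are zero.

*The case $c=1$.* The node $v$ has parameter $1/v$. Set $R_{vv}=1-1/(\rho v)$, which lies in $[0,\delta/2]$. With $H=F-G$ and $\gamma'=\beta-\gamma$, system (1) becomes

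$$H=DH+\gamma',\qquad G_v=\rho v\Big(\sum_{j\ne v}(D+R)_{vj}G_j+\gamma_v\Big).$$

We may choose $\gamma$ and $\gamma'$ independently. In each of the $n$ copies, set

$$D_{py}=\frac1{8\rho p},\quad D_{xq}=\frac1{\rho x},\quad \gamma'_y=\frac{8\rho\Lambda}y,\quad\gamma'_q=\frac{\rho\Lambda}q,\quad\gamma_y=\gamma_p=\frac1\rho,\quad\mu_x=\mu_p=1.$$

Then $H_p=\Lambda/(py)$ and $H_x=\Lambda/(xq)$, so $\mu H$ is the non-polynomial part of $\Phi$. Moreover $G_y=y$ and $G_p=p+y/8$.

Substitute $y=G_y$ and $p=G_p-G_y/8$ in the polynomial part of $\Phi$. It takes the form $C_0+\sum_jC_jG_j$. Here $j$ ranges over the lower nodes, and $C_0$ and the $C_j$ are affine in the upper variables. The coefficient of $\Lambda$ is $x\ge1/2$ in $C_p$, and $q-x/8\ge1/4$ in $C_y$. We can therefore choose $\Lambda\ge\Lambda_0$ so that $C_j\ge1$ everywhere, for every lower node $j$.

An affine function that is nonnegative on a box is a sum of nonnegative affine functions of one variable each. So we can write

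$$C_j-\mu_j=\sum_vC_{vj}(v),\qquad C_0=\sum_vC_{v0}(v),$$

where $v$ ranges over the upper nodes and $C_{vj}\ge0$ for lower $j$. For upper $v$, set $R_{vj}=C_{vj}(v)/(\rho v)$ and $\gamma_v=C_{v0}(v)/(\rho v)$. These are affine in $1/v$, as required. We obtain

$$G_q=C_{q0}+\sum_jC_{qj}G_j,\qquad G_x=G_q+C_{x0}+\sum_jC_{xj}G_j.$$

Hence $\mu G=C_0+\sum_jC_jG_j$, and $\mu F=\mu H+\mu G=\Phi$. All off-diagonal entries go forward in the order $x,q,p,y$. Rescaling makes the network $\delta$-small.

*The case $c=0$.* The node $v$ has parameter $v$, and we take $\Lambda=\Lambda_0$. Let $\varphi=\mu(1-D)^{-1}$, where $1$ is the identity matrix. Then (1) gives

$$\mu F=\varphi(RG+\beta),\qquad\mu G=\varphi\gamma.\tag{2}$$

Neither $\varphi$ nor $G$ depends on $R$ or $\beta$. In each copy choose $\mu$, $D$ and $\gamma$ as follows. The last two columns are the resulting values.

| node | $\mu$ | entries of $D$ | $\gamma$ | $\varphi$ | $G$ |
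|---|---|---|---|---|---|
| $t$ | $1$ | | $t$ | $1$ | $t$ |
| $x$ | $1$ | $x-\frac14$ to $r$ | $0$ | $1$ | $(x-\frac14)r$ |
| $x'$ | $1$ | $x'-\frac14$ to $r$ | $x'$ | $1$ | $(x'-\frac14)r+x'$ |
| $r$ | $\frac12$ | | $r$ | $x+x'$ | $r$ |
| $s$ | $1$ | $s-\frac14$ to $y$ and to $y'$ | $0$ | $1$ | $(s-\frac14)(y+y')$ |
| $y$ | $\frac14$ | | $y$ | $s$ | $y$ |
| $y'$ | $\frac54$ | | $y'$ | $s+1$ | $y'$ |

Let $\mathcal U$ be the span of all $\varphi_v$ and $v\varphi_v$. Let $\mathcal L$ be the span of $1$ and all $G_v$. For each copy,

$$1,\ t,\ s,\ x,\ x',\ (x+x')r,\ sy,\ (s+1)y'\ \in\mathcal U,$$
$$1,\ t,\ r,\ y,\ y',\ (y+y')s,\ rx,\ (r+1)x'\ \in\mathcal L.$$

Consider the identity

$$Q(t,r,x,x')=(x-2x')\cdot rx+x'\cdot(r+1)x'+(t-2x')\cdot t+\Big(\tfrac{(x+x')r}2-1\Big)\cdot(rx-1).$$

Its left factors are in $\mathcal U$ and its right factors are in $\mathcal L$. For $Q(t,s,y,y')$ the same identity applies with the two spaces exchanged. Also $\ell_j^\uparrow\in\mathcal U$ and $\ell_j^\downarrow\in\mathcal L$. So $\Phi$ is a sum of products of an element of $\mathcal U$ with an element of $\mathcal L$.

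Rescale so that the row sums of $D$ are at most $1/2$ and $\mu$ is a distribution. This leaves $\mathcal U$ and $\mathcal L$ unchanged. We can thus write $\Phi=\varphi(R^0G+\beta^0)$, where row $v$ of $R^0$ and $\beta^0$ is affine in $v$ but may have negative entries.

To remove the negative entries of $R^0$, let $e=(1-D)\mathbf 1$, where $\mathbf 1$ is the all-ones column. The entries of $e$ are at least $1/2$, and $\varphi e=1$. By (2), the choice

$$R=R^0+\lambda\,e\mu,\qquad\beta=\beta^0-\lambda\gamma$$

has value $\Phi$ for every $\lambda$. Since $\mu$ is strictly positive, $R\ge0$ for large $\lambda$. Finally multiply $R$ and $\beta$ by a small positive constant. ∎

### 6.2 Rigid Properties

**Lemma 9.** *If $W$ is rigid, then every Markovian policy is matched or bettered by one that is uniform on its supports.*

*Proof.* Fix a policy and a state $s$, with action probabilities $\xi_\alpha$. Let $\mathcal Y$ be the set of residuals of open words of type $(L(s_{\rm init}),L(s))$. If $\mathcal Y$ is empty, the choice at $s$ is irrelevant, and we make it deterministic.

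Otherwise, by rigidity, every path from $s$ back to $s$ either fixes all residuals in $\mathcal Y$ or closes them all. Call it *neutral* in the first case. Suppose $\alpha$ is played at $s$. Let $r_\alpha$ be the probability that there is a first return to $s$ and it is neutral. Let $b_{\alpha,Y}$ be the probability that this does not happen and the trace after $s$ lies in $Y$. Let $p_Y$ be the probability that the first visit to $s$ occurs with residual $Y$. None of these numbers depends on $\xi$.

The probability $V_Y$ that the trace after $s$ lies in $Y$ satisfies

$$V_Y=\sum_\alpha\xi_\alpha(b_{\alpha,Y}+r_\alpha V_Y).$$

Moreover, $\Pr(W)$ is $\sum_Yp_YV_Y$ plus a term independent of $\xi$. Call $s$ *trapping* if $\sum_\alpha\xi_\alpha r_\alpha=1$. If $s$ is not trapping, put $B_\alpha=\sum_Yp_Yb_{\alpha,Y}$. Then $B_\alpha=0$ whenever $r_\alpha=1$, so

$$\sum_Yp_YV_Y=\frac{\sum_\alpha\xi_\alpha B_\alpha}{\sum_\alpha\xi_\alpha(1-r_\alpha)}\le\max_{r_\alpha<1}\frac{B_\alpha}{1-r_\alpha}.$$

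The right side is attained by a deterministic choice at $s$. Repeating this step, we reach a policy in which every randomizing state is trapping.

From a trapping state with residual $Y$, the run almost surely returns infinitely often, always with residual $Y$. Lévy's zero-one law gives $V_Y\in\{0,1\}$. Now make all distributions uniform on their supports. Being trapping depends only on the supports, and by (F2) so does each such $V_Y$. The two policies agree until the first visit to a randomizing state. Hence $\Pr(W)$ is unchanged. ∎

**Lemma 10.** *If $W$ has a conflict, then $\mathrm{Syn}(W)$ is NP-hard.*

*Proof.* Let $u,v$ be a conflict. By stuttering, assume both have length at least three. The functions $f_u$ and $f_v$ are distinct and nonconstant. So the values of $(f_u,f_v)$ include both $(1,0)$ and $(0,1)$, or one of these together with $(0,0)$ and $(1,1)$. In either case there are lotteries $\mathcal A$ and $\mathcal B$ such that passing from $\mathcal A$ to $\mathcal B$ changes the expectation by $(-1/2,1/2)$.

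We reduce from vertex cover for a graph with $n$ vertices and $m$ edges. For each vertex $i$, a state $s_i$ chooses between $\mathcal A$ and $\mathcal B$. The initial state has one action. For each vertex $i$, with probability $1/(n+2m)$ it produces the trace $u$ along a chain ending in $s_i$. For each edge $\{i,j\}$, with probability $2/(n+2m)$ it produces $v$ along a path whose last-but-one state chooses between $s_i$ and $s_j$.

Let $x_i$ be the probability of $\mathcal B$ at $s_i$, and let $y_e$ describe the choice for edge $e$. Up to an additive constant and a positive factor, $\Pr(W)$ is

$$2\sum_{e=\{i,j\}}\big(y_ex_i+(1-y_e)x_j\big)-\sum_ix_i.$$

This is multilinear, so it is maximized at a 0/1 point. Its maximum is $2m$ minus the size of a smallest vertex cover. ∎

### 6.3 Conflict-Free Properties

Let $W$ be conflict-free, and fix a first letter $a$. Let $\eta:\Sigma^+\to\mathcal S$ recognize $\widehat W$. After refining $\eta$, we may assume that $\eta(w)$ determines the first and last letters of $w$, and whether all its consecutive pairs are live. For a strongly connected labelled graph $K$, let $\mathrm{Fac}(K)$ be the set of factors of the elements $\eta(w)$, where $w$ ranges over the finite traces of $K$.

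**Lemma 11.** *A Markov chain with graph $K$ satisfies $\widehat W$ with probability 0 or 1. Which one holds depends only on $\mathrm{Fac}(K)$.*

*Proof.* Almost every run contains every finite path of $K$ infinitely often. By Ramsey's theorem, the trace of such a run has the form $uv_1v_2\cdots$, where all $\eta(v_i)$ equal one idempotent $e$. Then $\mathrm{Fac}(K)$ is the set of factors of $e$.

Take two such runs, in graphs with the same set of factors. By (F4), their idempotents are $\eta(xy)$ and $\eta(yx)$ for some words $x,y$. By prefix independence, $(xy)^\omega\in\widehat W$ iff $(yx)^\omega\in\widehat W$. So the two runs agree on $\widehat W$. ∎

**Lemma 12.** *Suppose there is a deficient arena. Then there are an arena $N$, a winning cover $K$, an action $\alpha$ of a node $r$, and a language $Z$ with the following properties. Let $C$ be the set of vertices of $K$ over $r$ that use $\alpha$.*

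1. *Every cover of $N$ that does not use $\alpha$ at $r$ loses. In particular, $C\ne\emptyset$.*
2. *Every cover of $N$ that has all traces of $K$, and also a trace outside $Z$, loses.*
3. *Some path of $K$ ends in vertices $p^-,p,d$, where $d\notin C$ lies over $r$. Let $w_0$ be its trace. For each $c\in C$, some path of $K$ starting at an $\alpha$-successor of $c$ has a trace $w_c$ with $w_0w_c\notin Z$.*

*Proof.* Take a deficient $N$ with the fewest actions. Take a winning cover $K_0$ for which $\mathcal F=\mathrm{Fac}(K_0)$ is maximal under inclusion. The language $Z=\eta^{-1}(\mathcal F)$ is regular and closed under nonempty factors. Write $w^{-1}Z=\{v\in\Sigma^*\mid wv\in Z\}$.

Call $w\in Z$ *full* if every element of $\mathcal F$ is a factor of $\eta(w)$. In a strongly connected graph with factor set $\mathcal F$, every path extends, forwards or backwards, to one with a full trace. We claim:

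$$\text{if $w$ is full and $uw\in Z$, then }(uw)^{-1}Z=w^{-1}Z.\tag{3}$$

Indeed, (F4) gives $\eta(w)\in\mathcal S^1\eta(uw)$. So $\eta(uwv)$ and $\eta(wv)$ are factors of each other for every $v$.

Form a product arena with nodes $(n,Y)$, where $n$ is a node of $N$ and $Y=w^{-1}Z$ for some $w\in Z$. An action of $n$ is available at $(n,Y)$ if the labels of all its successors are in $Y$. It leads to the corresponding nodes $(n',L(n')^{-1}Y)$. All traces of an end component of this arena lie in $Z$.

Tracking $Y$ along $K_0$ gives a finite graph, whose bottom components have the same traces as $K_0$. The image of one of them is an end component of the product. Let $K$ be the maximal end component containing it. Then $K$ covers $N$ and $\mathrm{Fac}(K)=\mathcal F$, so $K$ wins. Property 2 follows from the maximality of $\mathcal F$.

Some vertex $d=(r,Y_d)$ of $K$ omits an action $\alpha$ of $r$. Otherwise the image of $K$ in $N$ would be an end component with the same traces, and it would win. Deleting $\alpha$ from $N$ leaves an arena with fewer actions and no winning end component. By minimality it has no winning cover, which is property 1.

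For property 3, take a path with a full trace $w_0$ that ends in $p^-,p,d$. By (3), $w_0^{-1}Z=Y_d$. Suppose that, for some $c\in C$, all paths of $K$ from the $\alpha$-successors of $c$ have their traces in $Y_d$. Then in the product we can play $\alpha$ at $d$ and go on copying the actions that $K$ uses after $c$. All these actions are available.

From any node so reached, follow a further path of $K$ with a full trace. By (3), the copy and the original then have the same second component, so the copy is back in $K$. Adding these nodes and actions to $K$ therefore gives an end component that uses $\alpha$ at $d$. This contradicts the maximality of $K$. ∎

**Lemma 13.** *If $W$ is deficient, it is NP-hard to distinguish MDPs in which some Markovian policy has $\Pr(W)=1$ from those in which every Markovian policy has $\Pr(W)=0$.*

*Proof.* Take the objects of Lemma 12 and a 3-CNF formula. We list the states and the successor sets of their actions. All transition distributions are uniform. Each state is a copy of a vertex of $K$ and carries its label.

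- The *backbone* is a copy of $K$. Each of its states has one action, leading to all its successors in $K$.
- For each variable $i$ there is a copy $p_i$ of $p$. It is an additional successor of the backbone state $p^-$.
- Each clause $j$ has *local states*: a copy $v^j$ of each $v\notin C$, and a copy $c^l$ of each $c\in C$ for each literal occurrence $l$ in the clause.
- The state $v^j$ has one action for each occurrence $l$ in clause $j$. It leads to the successors of $v$, with $v'\notin C$ replaced by $v'^j$ and $c\in C$ replaced by $c^l$.
- Each $c^l$ in clause $j$ has the actions of $d^j$. It also has an action *exit*, leading to the $\alpha$-successors of $c$ in the backbone.
- The state $p_i$ has actions *true* and *false*. Both lead to the backbone successors of $p$ and to every $d^j$. Each also leads to all $c^l$ for which it falsifies the literal $l$.

The run enters the backbone along a chain spelling an open word that starts with $a$. All later pairs of labels are live. Under a Markovian policy, every bottom strongly connected component (BSCC) is a cover of $N$. So $\Pr(W)$ is the probability of reaching a winning BSCC.

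Suppose the formula is satisfiable. Let the $p_i$ play a satisfying assignment, and choose a true occurrence $l_j$ in each clause. Let the states $c^{l_j}$ exit, and let all other local states of clause $j$ play $l_j$. Map $c^{l_j}$ to $c$, every other $c^l$ to $d$, and each remaining copy to its original. Every edge used between these states maps to an edge of $K$. Every state can reach the backbone, because every vertex of $K$ can reach $C$. So the only BSCC has exactly the traces of $K$, and $\Pr(W)=1$.

Suppose the formula is unsatisfiable, and let $B$ be a BSCC of a Markovian policy. If $B$ avoids the backbone, it consists of local states that do not exit. It then loses by property 1.

Otherwise $B$ contains the backbone, all $p_i$ and all $d^j$. Choose at each $p_i$ an action of positive probability. The resulting assignment falsifies some clause $j$. Since $d^j$ can reach the backbone, some $c^l$ of that clause exits with positive probability. Its literal is false, so it is a successor of some $p_i$. Following the backbone to $p^-$, then $p_i$ and $c^l$, and then the backbone again, we find the trace $w_0w_c$ in $B$. So $B$ loses by property 2, and $\Pr(W)=0$. ∎

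**Lemma 14.** *If a deficient arena exists, then there is one with at most $4|\mathcal S|^2+1$ nodes and at most two actions per node.*

*Proof.* Take a deficient arena and a winning cover $K$ with the fewest vertices. Two vertices $x\ne y$ lie over the same node. Identify them, keep the outgoing edges of $x$, of $y$, or of both, and restrict to the part reachable from the merged vertex. This gives three smaller covers, and all three lose.

For $i,j\in\{x,y\}$, consider the paths from $i$ to $j$ with at least one edge and no inner vertex in $\{x,y\}$. Let $X_{ij}\subseteq\mathcal S$ be the set of images of their traces, with the first letter omitted. Build a graph $K'$ from two vertices $x,y$ by joining $i$ to $j$ with one fresh path for each element of $X_{ij}$. That path spells a preimage of length at most $|\mathcal S|$. By the choice of $\eta$, all its edges are live. We have $\mathrm{Fac}(K')=\mathrm{Fac}(K)$, so $K'$ wins.

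Identifying $x$ and $y$ in $K'$ gives an arena with two actions at the merged node and one action elsewhere. It is covered by $K'$. Its three end components have the same factor sets as the three losing covers above. So it is deficient. ∎

### 6.4 The Main Results

**Proof of Theorem 1.** *Case 1.* Let $a=L(s_{\rm init})$. If the word $a$ is closed, all policies are equally good. Otherwise keep the states with live labels. Redirect each transition whose labels are not a live pair to a sink $\top$ or $\bot$, according to whether it makes the residual $\Sigma^\omega$ or $\emptyset$. A run satisfies $W$ iff it reaches $\top$, or avoids both sinks and satisfies $\widehat W$.

The actions with no sink among their successors form an arena. Call a maximal end component of it *good* if it has a winning cover. An arena has a winning cover iff its product with a deterministic parity automaton for $\widehat W$, all of whose states are reachable, has an accepting end component. Indeed, such a component is a winning cover. Conversely, a BSCC of the product of a winning cover with the automaton maps onto such a component. So goodness is decidable in polynomial time. By (F3), under any policy, $\Pr(W)$ is at most the probability of reaching $\top$ or a good component.

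In each good component, delete actions for as long as a winning cover remains. Since $W$ is not deficient, what is left has a winning end component. By minimality it uses all remaining actions. Play these actions uniformly. At the other states of the good component, play all actions of that component uniformly. From anywhere in the component, $\widehat W$ now holds almost surely. Outside the good components, use an optimal Markovian policy for reaching $\top$ or a good component. This takes one linear program and attains the upper bound.

*Case 2.* By Lemma 9, one of the finitely many uniform policies is optimal. We can guess it and evaluate it by (F2). Hardness follows from Lemma 10 or Lemma 13.

*Case 3.* A real RAM can evaluate a given $\mathrm{act}$ in polynomial time by (F2), so the problem is in $\exists\mathbb R$. For hardness, take $\delta$ and $z_0$ from Lemmas 4 and 5, and choose $\rho$ with $1-\rho^{-2}\le\delta/2$. Lemmas 8 and 5 turn a reciprocal system into an MDP with $\Pr(W)=z_0-\varepsilon'\Phi$ for some $\varepsilon'>0$. By Lemma 7, the bound $z_0$ is attainable iff the system is solvable. Lemma 6 gives hardness.

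*Fixed thresholds.* Lemma 13 applies to every $z\in(0,1)$. In Lemmas 5 and 10, the initial state has one action and no incoming transitions, and its label is an open word. We can divert a fraction of its probability to a lasso that satisfies $W$, or to one that violates it. This moves the threshold to any prescribed rational in $(0,1)$.

*Decidability.* Conflicts and rigidity depend only on the finitely many residuals and the finitely many maps that words induce on them. Deficiency is decided by enumerating, for each first letter, the arenas allowed by Lemma 14. ∎

**Proof of Theorem 2.** Let $p_1,\dots,p_n$ be the first $n$ primes. Choose rationals $q_h$ with $q_h\sqrt{p_h}\in I$. The reciprocal system $t_h-q_h^2p_h/t_h=0$, for $h=1,\dots,n$, has the unique solution $t_h=q_h\sqrt{p_h}$ in $I^n$. Apply the reduction of case 3, which gives $O(n)$ states. A policy attains $z_0$ iff $\Phi=0$. By Lemmas 5, 7 and 8, each $t_h$ is then a rational function, with rational coefficients, of an action probability. ∎

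**Proof of Corollary 3.** Add a letter $\tau$ to $\Sigma$. Given an infinite word, collapse every maximal block of equal letters to one letter and then erase $\tau$. Let $W'$ consist of the words for which the result is infinite and lies in $W$. The language $W'$ is effectively ω-regular and is stutter-invariant. It suffices to show that the Markovian problem for $W$ with silent states and the Markovian problem $\mathrm{Syn}(W')$ reduce to each other.

In one direction, label the silent states with $\tau$ and insert a $\tau$-state on every transition. In the other direction, make all states silent. On each transition $s\to t$ with $L(t)\notin\{L(s),\tau\}$, insert a state labelled $L(t)$. If $L(s_{\rm init})\ne\tau$, add a new initial state with that label, leading to the old one.

All added states have a single action. Both translations therefore preserve the Markovian policies and their probabilities of success, and Theorem 1 applies. ∎
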